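\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Div}{div}

\title{\scshape Regularity of Optimal Shapes in Spectral and Compliance Optimization\\ for Planar Elastic Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sharp-interface problem obtained by \textsc{Garcke, H\"uttl, Kahle \& Knopf} [arXiv:2304.02477] as the formal limit of a phase-field model. A function of finitely many eigenvalues of an elastic body with traction-free boundary is minimized together with the perimeter. Their analysis takes the smoothness of optimal shapes as a hypothesis. We prove that in two dimensions, for non-increasing spectral costs and arbitrary anisotropic materials, the free boundary of every optimal shape is of class $C^\infty$ outside a closed set of length zero and has no corners. On the smooth part, the optimality condition holds pointwise. We assume neither a Korn inequality on the shape, nor that its spectrum is discrete or simple. If the structure has no mass of its own, we show that there are no singular points at all. This covers perimeter-penalized compliance minimization in plane elasticity, whose scalar counterpart was settled by \textsc{Chambolle \& Larsen} [\textit{Calc.\ Var.}\ 18 (2003), 77--94].
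\end{abstract}

\section{Introduction}

In structural optimization, one asks how an elastic material should be distributed in a design domain when neither the shape nor the topology is prescribed. Two standard goals are a small compliance, which makes the structure stiff under a given load, and large eigenvalues, which make it insensitive to vibrations. Both goals tend to favor ever finer perforations, and it is therefore customary to penalize the perimeter (see, e.g., \cite{AB,HJB}). This yields minimizers among sets of finite perimeter. Such sets can be very rough, whereas shape derivatives and natural boundary conditions require a smooth boundary.

This gap is visible in the work of Garcke, H\"uttl, Kahle and Knopf \cite{GHKK}. By formally matched asymptotics, they pass from the phase-field model of \cite{GHK} to the problem of minimizing
\begin{equation}\label{intro}
\Psi\big(\lambda_{n_1}(M),\dots,\lambda_{n_l}(M)\big)+\gamma P_\Omega(M)
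\end{equation}
among shapes $M\subset\Omega$ of given volume. Here, $\lambda_k(M)$ are the eigenvalues of linear elasticity with a traction-free boundary towards the void. They also derive an optimality condition and relate it to the shape calculus of \cite{AJ}. As pointed out in \cite[Remark~7.2]{GHKK}, classical spectral theory is unavailable on a general set of finite perimeter, and the shape is assumed to be smooth.

The existing regularity theory covers three neighboring situations. For mixtures of two \textit{non-degenerate} materials, the theory goes back to \cite{AB,Lin} and includes elasticity \cite{AR}. There, the state equation is uniformly elliptic in all of $\Omega$. For \textit{Dirichlet} eigenvalues of the Laplacian, regularity was proved in \cite{DPV,DLPV}, making essential use of their monotonicity under inclusion. The closest result is due to Chambolle and Larsen \cite{CL}, who consider planar compliance minimization with a true void. They prove smoothness for scalar displacements and for the energy $|\nabla u|^2$, but not for the symmetric gradient. To our knowledge, no regularity result is available for \eqref{intro}. For Neumann eigenvalues of the Laplacian without a perimeter term, the obstacles to any local analysis are described in \cite{BMO}.

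The main goal of this paper is to develop the regularity theory for \eqref{intro} in two dimensions. There are two results.
\begin{itemize}
\item If $\Psi$ is non-increasing, the free boundary of every minimizer is smooth outside a closed $\HH$-null set, has no corners, and satisfies the optimality condition pointwise (Theorem~\ref{Thm:H}).
\item If the structure only carries loads or a payload and has no mass of its own, the free boundary is smooth everywhere (Theorem~\ref{Thm:L}). This includes compliance minimization for every elasticity tensor.
\end{itemize}

The central difficulty is that \textit{neither adding nor removing material is a safe operation}. Removing material destroys stiffness. Adding material adds mass, and a tiny mass on a weakly attached part can create a localized eigenmode with a low eigenvalue. Moreover, there is no Korn inequality on $M$, and already a cusp can produce essential spectrum \cite{Naz}. We cannot even start from the existence of eigenfunctions.

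Our strategy is thus to obtain Lipschitz regularity without using any differential equation. A chain of the Korn--Poincar\'e inequalities of \cite{CCF} shows that suitable fillings of area $d$ near a point of the reduced boundary lower the eigenvalues by at most $Cd^{3/4}$. We then compare $M$ with its Lipschitz hulls of varying slope. Crofton's formula controls the perimeter gained in this way, and an iteration of De Giorgi type \textit{with respect to the slope} shows that $M$ equals one of its hulls. Afterwards, we use the Airy stress function to prove that the elastic energy in a small disc is negligible compared with the perimeter.

The remaining sections are organized in this order. Section~\ref{SEC:Form} contains the setting and the main results. The comparison arguments are developed in Section~\ref{SEC:Comp} and lead to Lipschitz regularity in Section~\ref{SEC:Lip}. Section~\ref{SEC:Decay} deals with the decay of the elastic energy. In Section~\ref{SEC:Opt}, we derive the optimality condition and smoothness. Finally, Section~\ref{SEC:Light} excludes singular points for massless structures.

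\section{Formulation of the problem and main results}\label{SEC:Form}

\subsection{General assumptions}
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\Omega\subset\R^2$ is a bounded Lipschitz domain and $\Gamma_D\subset\partial\Omega$ has positive length. We write $H^1_D$ for the space of fields in $H^1(\Omega;\R^2)$ vanishing on $\Gamma_D$. A relatively closed, possibly empty set $S\subset\Omega$ is required to consist of material, and we set $\omega:=\Omega\setminus S$.
\item The elasticity tensor $\C$ is constant, has the usual symmetries, and is positive definite on symmetric matrices. The strain is $\E(v):=\frac12(\nabla v+\nabla v^T)$, and $W(v):=\C\E(v):\E(v)$.
\item The density $\rho\ge0$ is constant. The \textit{payload} $m_0$ is a bounded non-negative quadratic form on $H^1_D$ that vanishes on all fields with compact support in $\omega$.
\item The function $\Psi:[0,\infty)^l\to\R\cup\{+\infty\}$ is continuous, non-increasing in each variable, and of class $C^1$ on $\{\Psi<\infty\}$.
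\end{enumerate}
We refer to \cite{AFP,Maggi} for sets of finite perimeter, and we abbreviate $P:=P_\Omega$.

\subsection{The state equation}
For a measurable set $M\subset\Omega$ and $v\in H^1_D$, let
\[
a_M(v):=\int_MW(v)\dd x,\qquad m_M(v):=\rho\int_M|v|^2\dd x+m_0(v),\qquad b_M:=a_M+m_M.
\]
The associated bilinear forms are denoted by the same letters. Following the treatment of Neumann eigenvalues in \cite{BMO}, we define
\begin{equation}\label{minmax}
\lambda_k(M):=\inf_Y\max_{v\in Y\setminus\{0\}}\frac{a_M(v)}{m_M(v)},
\end{equation}
where $Y$ runs through the $k$-dimensional subspaces of $H^1_D$ on which $m_M$ is positive definite. For $\rho>0$ and $m_0=0$, these are the classical eigenvalues of \cite[Section~7.3]{GHKK} whenever $M$ is a Lipschitz domain on which the restrictions of $H^1_D$ are dense among the clamped $H^1$-fields.

Let $H_M$ be the Hilbert space obtained by completing $H^1_D/\{b_M=0\}$ with respect to $b_M$. Every $u\in H_M$ has a strain $\E(u)\in L^2(M)$. By Korn's inequality, $u$ is an $H^1$-field on each Lipschitz domain contained in $M$, determined up to a rigid motion if $\rho=0$. The relation $b_M(T_Mu,v)=m_M(u,v)$ defines a self-adjoint operator $0\le T_M\le1$ on $H_M$, which need not be compact. By density,
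\[
\mu_k(M):=\frac1{1+\lambda_k(M)}=\sup_{Y\subset H_M,\ \dim Y=k}\ \min_{v\in Y\setminus\{0\}}\frac{m_M(v)}{b_M(v)}.
\]
The unit ball of the $k$-th eigenspace is
\[
\BB_k(M):=\big\{u\in H_M \,\big|\, m_M(u)\le1,\ a_M(u,v)=\lambda_k(M)\,m_M(u,v)\text{ for all }v\in H_M\big\}.
\]

\subsection{The optimization problem}
Given $n_1,\dots,n_l\in\mathbb N$, $\gamma>0$ and a function $\Theta:\R\to\R$ with Lipschitz constant $\Lambda$, we consider
\begin{equation}\tag{$\mathcal P$}\label{P}
\min\ J(M):=\Psi\big(\lambda_{n_1}(M),\dots,\lambda_{n_l}(M)\big)+\gamma P(M)+\Theta(|M|)
\quad\text{over }S\subset M\subset\Omega
\end{equation}
in one of the following two cases.
\begin{enumerate}[leftmargin=*]
\item[(H)] \textit{Heavy structures}: $\rho>0$, $\Theta=0$, and the constraint $|M|=\mathfrak m>0$ is imposed.
\item[(L)] \textit{Massless structures}: $\rho=0$, there is no volume constraint, and the rank of $m_0$ is at least $\max_in_i$.
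\end{enumerate}
We assume that $J$ is finite for some admissible set. For $S=\emptyset$ and $m_0=0$, case (H) is the problem $(\mathcal P^0_l)$ of \cite[Section~8]{GHKK}.

Case (L) includes compliance minimization. Indeed, let $f\in(H^1_D)^*$ be a load acting on $S\cup\partial\Omega$, and choose $m_0(v)=\langle f,v\rangle^2$ and $\Psi(\lambda_1)=1/\lambda_1$. Then
\[
\Psi(\lambda_1(M))=\sup_{v\in H^1_D}\big(2\langle f,v\rangle-a_M(v)\big).
\]

\begin{Pro}
In both cases, the numbers $\lambda_{n_i}(M)$ are bounded on the admissible class, and \eqref{P} has a minimizer.
\end{Pro}
\begin{proof}
In case (L), we have $\lambda_{n_i}(M)\le\lambda_{n_i}(\Omega)<\infty$. In case (H), we test \eqref{minmax} with a fixed space of polynomial fields multiplied by $\operatorname{dist}(\cdot,\partial\Omega)$. Its non-zero elements vanish only on null sets. By compactness, $\int_M|v|^2$ has a positive lower bound on its unit sphere, uniformly for $|M|=\mathfrak m$. This proves the first claim.

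Consequently, a minimizing sequence has bounded perimeter and converges in $L^1$ along a subsequence. For fixed $v$, both $a_M(v)$ and $m_M(v)$ are continuous under this convergence. Hence, $\lambda_k$ is upper semicontinuous, and $J$ is lower semicontinuous by (A4).
\end{proof}

\subsection{The main results}
For a minimizer $M$, we define the \textit{free boundary}, its reduced part and its \textit{singular set} by
\[
\Gamma:=\big\{x\in\omega\,\big|\,0<|M\cap B_r(x)|<\pi r^2\text{ for all }r>0\big\},\qquad
\Gamma^*:=\partial^*M\cap\omega,\qquad\Sigma:=\Gamma\setminus\Gamma^*.
\]
The \textit{void} $V$ is the open set of points of $\omega$ near which $M$ is negligible. We write $\nu$ for the outer normal of $M$ and $\kappa=-\Div_\Gamma\nu$ for the curvature.

\begin{Thm}\label{Thm:H}
Let $M$ be a minimizer of \eqref{P} in case \textnormal{(H)}.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
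\item The set $\Sigma$ is closed in $\omega$ and $\HH(\Sigma)=0$. Near every point of $\Gamma^*$, the set $M$ is the subgraph of a $C^\infty$-function in suitable coordinates.
\item The set $\Sigma$ contains no point near which $M$ is the subgraph of a Lipschitz function.
\item The elements of $\BB_{n_i}(M)$ are smooth up to $\Gamma^*$ and traction-free there. There exist $\vartheta\in\R$ and probability measures $\pi_i$ on $\BB_{n_i}(M)$ such that
\begin{equation}\label{EL}
0=\gamma\kappa+\sum_{i=1}^l\partial_i\Psi\int_{\BB_{n_i}(M)}\Big(\lambda_{n_i}(M)\rho|u|^2-\C\E(u):\E(u)\Big)\dd\pi_i(u)+\vartheta
\end{equation}
at every point of $\Gamma^*$. Here, $\partial_i\Psi$ is evaluated at $(\lambda_{n_1}(M),\dots,\lambda_{n_l}(M))$.
\end{enumerate}
\end{Thm}

\begin{Thm}\label{Thm:L}
Let $M$ be a minimizer of \eqref{P} in case \textnormal{(L)}. Then $\Sigma=\emptyset$, and $M$ is the subgraph of a $C^\infty$-function near every point of $\Gamma$. At most $\Lambda^2|\Omega|/(4\pi\gamma^2)$ components of $V$ are compactly contained in $\omega$.
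\end{Thm}

\begin{Rem}\label{Rem:main}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\mu_{n_i}(M)$ is a simple isolated eigenvalue of $T_M$, the proof allows us to take for $\pi_i$ the Dirac measure at a normalized eigenfunction. If this holds for all $i$, then \eqref{EL} is the condition derived formally in \cite[Section~7.3]{GHKK}. In general, we do not exclude that $\BB_{n_i}(M)=\{0\}$.
\item Theorem~\ref{Thm:L} also applies under a volume bound $|M|\le\mathfrak m$ in place of $\Theta$, for almost every $\mathfrak m$ with finite minimal value $c(\mathfrak m)$. Indeed, $c$ is non-increasing and bounded below. If it is differentiable at $\mathfrak m$, there is $\Lambda$ with $c(\mathfrak m')\ge c(\mathfrak m)-\Lambda(\mathfrak m'-\mathfrak m)$ for all $\mathfrak m'\ge\mathfrak m$. Every constrained minimizer then solves \eqref{P} with $\Theta(t)=\Lambda(t-\mathfrak m)_+$.
\item The results concern one material, two dimensions, and the open set $\omega$. We leave open whether $\Sigma$ can be non-empty in case (H).
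\end{enumerate}
\end{Rem}

From now on, $M$ is a fixed minimizer. Sections~\ref{SEC:Comp}--\ref{SEC:Opt} apply to both cases. Constants may depend on the data, on $M$ and on the point $x_0$ under consideration. We translate and rotate coordinates freely, as this preserves (A2).

\section{Comparison arguments}\label{SEC:Comp}

\subsection{Comparison of eigenvalues}
As eigenfunctions are not available, we compare shapes by transferring whole spaces of test fields.

\begin{Lem}\label{Lem:transfer}
Let $F,G\subset\Omega$ be measurable and let $\eta\ge0$. Let $Y$ be either $H^1_D$ or a subspace of $H_F$ whose $k$-dimensional subspaces suffice to compute $\mu_k(F)$. Suppose that a linear map $Y\ni v\mapsto\tilde v\in H_G$ satisfies
\begin{equation}\label{transfer}
a_G(\tilde v)\le a_F(v)+\eta\, b_F(v),\qquad m_G(\tilde v)\ge m_F(v)-\eta\, b_F(v).
\end{equation}
Then $\mu_k(F)\le\mu_k(G)+\eta$.
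\end{Lem}
\begin{proof}
Let $\eta<\mu<\mu_k(F)$, and choose a $k$-dimensional subspace of $Y$ on which $b_F$ is positive definite and $m_F\ge\mu b_F$. On this subspace,
\[
m_G(\tilde v)\ge(\mu-\eta)b_F(v),\qquad a_G(\tilde v)\le(1-\mu+\eta)b_F(v).
\]
Thus, its image is $k$-dimensional, and $m_G\ge(\mu-\eta)b_G$ holds there.
\end{proof}

\begin{Lem}\label{Lem:basic}
For every $x_0\in\Gamma$, there are a disc $B^0=B_{r_0}(x_0)\Subset\omega$ and $C>0$ with the following property. If $F\triangle M\Subset B^0$, $\eta\ge0$ and $\mu_{n_i}(F)\le\mu_{n_i}(M)+\eta$ for all $i$, then
\begin{equation}\label{basic}
P(M)\le P(F)+C\big(\eta+|F\triangle M|\big).
\end{equation}
\end{Lem}
\begin{proof}
As $P(M)<\infty$, it suffices to consider small $\eta$. Then $\lambda_{n_i}(F)\ge\lambda_{n_i}(M)-C\eta$, and by (A4) the spectral cost of $F$ exceeds that of $M$ by at most $C\eta$. This proves the claim in case (L).

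In case (H), we restore the volume by the usual deformation away from $x_0$. Choose $X\in C_c^\infty(\omega\setminus\{x_0\};\R^2)$ with $\int_M\Div X\ne0$, and let $r_0$ be small. Then $B^0$ is disjoint from the support of $X$, and there is $t$ with $|t|\le C|F\triangle M|$ such that $\Phi=\mathrm{id}+tX$ is a diffeomorphism and $|\Phi(F)|=\mathfrak m$. Moreover, $P(\Phi(F))\le P(F)+C|t|$. The field $\tilde v:=(\nabla\Phi)^T(v\circ\Phi)$ satisfies
\[
\E(\tilde v)=(\nabla\Phi)^T\,(\E(v)\circ\Phi)\,\nabla\Phi+\sum_{j=1}^2(v_j\circ\Phi)\,\nabla^2\Phi_j .
\]
The skew-symmetric part of $\nabla v$ does not appear here. Since $\rho>0$, Lemma~\ref{Lem:transfer} yields $\mu_k(\Phi(F))\le\mu_k(F)+C|t|$. The claim now follows from $J(M)\le J(\Phi(F))$.
\end{proof}

\subsection{Removing and adding material}
We first show that $M$ has no small detached pieces.

\begin{Lem}\label{Lem:island}
After shrinking $B^0$, the following holds. If $\chi\ge0$ is a Lipschitz function with compact support in $B^0$ and $\nabla\chi=0$ a.e.\ in $M$, then $\chi=0$ a.e.\ in $M$. In particular, a closed convex polygon in $B^0$ whose boundary lies in $V$ is contained in $V$.
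\end{Lem}
\begin{proof}
Let $A:=M\cap\{\chi>0\}$, $F:=M\setminus A$ and $\chi_j:=\min(j\chi,1)$. Since $D(\chi_j\one_M)=\chi_jD\one_M$, lower semicontinuity gives $P(A)+P(F)\le P(M)$. For every $v\in H^1_D$, we have
\[
a_M((1-\chi_j)v)\to a_F(v),\qquad m_M((1-\chi_j)v)\to m_F(v).
\]
Hence, $\mu_k(F)\le\mu_k(M)$. Now \eqref{basic} and the isoperimetric inequality yield $2\sqrt{\pi|A|}\le P(A)\le C|A|$, so that $|A|=0$ if $r_0$ is small. For the last claim, take $\chi=1$ on the polygon with $\nabla\chi$ supported in $V$.
\end{proof}

To add material, we need the Korn--Poincar\'e inequality of Chambolle, Conti and Francfort \cite{CCF}; see also \cite[Proposition~3.1]{CCI}. Let $Q$ be a square of side $2t$, and let $Q'$ be the concentric square scaled by $9/10$. For $w\in SBD^2(Q)$, there are a rigid motion $R$ and a set $N\subset Q'$ with
\begin{equation}\label{CCF}
|N|\le Ct\,\HH(J_w),\qquad\int_{Q'\setminus N}|w-R|^2\dd x\le Ct^2\int_Q|\E(w)|^2\dd x,
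\end{equation}
where $C$ is universal. Throughout, a rigid motion is an affine field with vanishing strain.

\begin{Def}
A \textnormal{cap of size $r$} is a set $\{c^-<x_1<c^+,\ -\beta<x_2<g(x_1)\}$, where $-c^-,c^+,\beta\in(r,2r)$ and $g$ is $1$-Lipschitz with $|g|\le r/8$.
\end{Def}

\begin{Lem}\label{Lem:fill}
Let $x_0=0\in\Gamma$, $t_j:=2^{-j}$ and $Q_j:=(-t_j,t_j)\times(-3t_j,-t_j)$. Suppose that
\begin{equation}\label{anchor}
|Q_j\setminus M|=o(t_j^2)\quad\text{and}\quad P(M;Q_j)=o(t_j)\qquad\text{as }j\to\infty.
\end{equation}
Then there is $C>0$ such that, for all small $r$, the inequality
\begin{equation}\label{fill}
P(M)\le P(M\cup D)+C\,|D\setminus M|^{3/4}
\end{equation}
holds for $D=B_r(0)$ and for every cap $D$ of size $r$.
\end{Lem}
\begin{proof}
Let $F:=M\cup D$. Then $a_M\le a_F$, and by H\"older's inequality,
\[
m_F(v)-m_M(v)\le\rho\,|D\setminus M|^{3/4}\|v\|_{L^8(D)}^2 .
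\]
In view of Lemmas~\ref{Lem:transfer} and \ref{Lem:basic}, it suffices to show for $\rho>0$ that $\|v\|_{L^8(D)}\le C$ whenever $b_F(v)\le1$. By density, we may assume that $v$ is smooth in $\Omega$.

We apply \eqref{CCF} to $v\one_M$ in $Q_j$ and add $Q_j'\setminus M$ to the exceptional set. This gives rigid motions $R_j$ and sets $N_j$ with
\[
\int_{Q_j'\setminus N_j}|v-R_j|^2\dd x\le Ct_j^2,\qquad|N_j|=o(t_j^2)\quad\text{uniformly in }v.
\]
For $j\ge j_0$, the set $(Q_j'\cap Q_{j+1}')\setminus(N_j\cup N_{j+1})$ has area at least $ct_j^2$. The supremum of an affine field on a disc is controlled by its quadratic mean on any subset of comparable area. Therefore, $|R_j-R_{j+1}|\le C$ on $B_{4t_j}$. Since $\rho\int_M|v|^2\le1$, we also have $|R_{j_0}|\le C$ on $B_{4t_{j_0}}$. Summing up, we obtain
\[
|R_j|\le Cj\quad\text{on }B_{4t_j}.
\]

The domains $D/r$ are uniformly Lipschitz. The inequalities of Korn and Sobolev thus provide a rigid motion $R$ with $\|v-R\|_{L^8(D)}\le Cr^{1/4}$. Choose $j$ with $r/8<t_j\le r/4$, so that $Q_j\subset D$. Comparing $R$ and $R_j$ on $Q_j'\setminus N_j$, we find $|R|\le Cj$ on $D$. Hence, $\|v\|_{L^8(D)}\le Cr^{1/4}|\log r|\le C$.
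\end{proof}

\begin{Pro}\label{Pro:null}
It holds $\HH(\Sigma)=0$.
\end{Pro}
\begin{proof}
At $\HH$-a.e.\ point $x_0\in\omega\setminus\Gamma^*$, we have $P(M;B_r(x_0))=o(r)$. Suppose that such a point $x_0=0$ lies in $\Gamma$. By the relative isoperimetric inequality, $M$ has density $0$ or $1$ there.

Assume that the density is $0$. By slicing, $\one_M$ is a.e.\ constant on $\partial B_t$ for all $t\in(r/2,r)$ outside a set of measure $o(r)$. Hence, for small $r$, the set $I$ of radii $t\in(r/2,r)$ with $\HH(M\cap\partial B_t)=0$ has positive measure. Lemma~\ref{Lem:island} with $\chi(x)=|I\cap(|x|,\infty)|$ gives $|M\cap B_{r/2}|=0$. This contradicts $x_0\in\Gamma$.

Assume that the density is $1$. Then \eqref{anchor} holds. Let $d(r):=|B_r\setminus M|>0$. For a.e.\ small $r$, \eqref{fill} yields $P(M;B_r)\le d'+Cd^{3/4}$, and thus
\[
2\sqrt{\pi d}\le P(M;B_r)+d'\le2d'+Cd^{3/4}.
\]
It follows that $(\sqrt d)'\ge c>0$ and $d(r)\ge c^2r^2$, which is again a contradiction.
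\end{proof}

In particular, $\HH(\Gamma)<\infty$. After changing $M$ on a null set, $\omega$ is the disjoint union of $\Gamma$ and the open sets $M\cap\omega$ and $V$. The slicing theorem for $BV$-functions \cite[Section~3.11]{AFP} now gives the following fact.
\begin{enumerate}[leftmargin=*]
\item[(S)] Almost every line meets $\Gamma$ in finitely many points, and it changes between $M$ and $V$ at each of them.
\end{enumerate}

\section{Lipschitz regularity of the reduced boundary}\label{SEC:Lip}
We now come to the main step in the proof of Theorem~\ref{Thm:H}. It uses minimality only through the results of the previous section.

\begin{Pro}\label{Pro:Lip}
Near every point $x_0\in\Gamma^*$, the set $M$ is the subgraph of a $1$-Lipschitz function.
\end{Pro}
\begin{proof}
Let $x_0=0$ and $\nu(0)=e_2$. As $r\to0$, the sets $M/r$ converge locally to $\{x_2<0\}$, and their perimeter measures converge weakly-$*$ to the length measure on $\{x_2=0\}$. In particular, \eqref{anchor} holds.

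\smallskip
\textit{Step 1: Flatness.} Fix a small $\delta>0$. The part of $\Gamma\cap(-5r,5r)^2$ in $\{|x_2|>\delta r\}$ has length $o(r)$. For small $r$, we can thus find a rectangle in $(-5r,5r)\times(\delta r,5r)$ that contains $[-4r,4r]\times[2\delta r,2r]$ and whose boundary lies in $V$. By Lemma~\ref{Lem:island}, the whole rectangle lies in $V$. Likewise, there is $\beta\in(r,2r)$ with $[-4r,4r]\times\{-\beta\}\subset M$. As $\delta$ was arbitrary,
\[
K:=\overline M\cap\big([-4r,4r]\times[-\beta,2r]\big)\subset\{x_2\le o(r)\}.
\]

For an interval $I\subset(-4r,4r)$, let $p(I):=\HH(\Gamma\cap(I\times(-\beta,2r)))$. Each segment $\{c\}\times(-\beta,2r)$ meets $\Gamma$, and $p((-4r,4r))=8r+o(r)$. Therefore,
\begin{equation}\label{pI}
|I|\le p(I)\le|I|+o(r).
\end{equation}
We call $c$ \textit{simple} if the segment meets $\Gamma$ in exactly one point $(c,h(c))$. It then lies in $M$ below this point and in $V$ above it. Outside a set of measure $o(r)$, every $c\in(-4r,4r)$ is simple with $|h(c)|\le o(r)$.

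\smallskip
\textit{Step 2: The hulls.} For $s\in[\frac12,1]$ and $|t|\le4r$, we define
\[
g_s(t):=\max_{y\in K}\big(y_2-s|t-y_1|\big),\qquad\mathcal C_s:=\{t\mid(t,g_s(t))\in K\}.
\]
The function $g_s$ is $s$-Lipschitz and non-increasing in $s$, and the contact set $\mathcal C_s$ is closed. By Step~1, $\sup|g_s|=o(r)$. All points with $g_s(x_1)<x_2\le2r$ lie in $V$. For $s<s'$, we have $\mathcal C_s\subset\mathcal C_{s'}$ and $g_s=g_{s'}$ on $\mathcal C_s$.

If $y$ attains the maximum for some $t$, then $g_s(y_1)=y_2$, so that $y_1\in\mathcal C_s$. Hence, on each component of the complement of $\mathcal C_s$, the function $g_s$ is the maximum of at most two affine functions with slopes $\pm s$. In particular,
\begin{equation}\label{convex}
g_s\text{ is locally convex outside }\mathcal C_s,\qquad|g_s'|=s\ \text{ a.e.\ outside }\mathcal C_s.
\end{equation}

\smallskip
\textit{Step 3: Passing to the hull does not increase the length.} Let $c^-<c^+$ be simple, let $I=(c^-,c^+)$, and let $L_s(I)$ be the length of the graph of $g_s$ over $I$. We claim that
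\begin{equation}\label{crofton}
L_s(I)\le p(I)+\sum_\pm\big(g_s(c^\pm)-h(c^\pm)\big).
\end{equation}
The last sum is the length of the two segments $\{c^\pm\}\times[h(c^\pm),g_s(c^\pm)]$. By Crofton's formula, the length of a rectifiable set is a constant multiple of the integral, over all lines, of its number of intersections with the line. It thus suffices to compare these numbers.

Let $\ell$ be an affine function whose graph satisfies (S), misses the end points of the two segments, and crosses the graph of $g_s$ at each of their finitely many common points. Almost every line has these properties. Each crossing lies over an end point of a component $(t^-,t^+)$ of $I\cap\{g_s>\ell\}$, and these components have disjoint closures.

Suppose first that $t^-,t^+\in I$. Just outside $[t^-,t^+]$, the line lies in $V$. By (S), it meets $\Gamma$ over $[t^-,t^+]$ either at least twice or not at all. In the latter case, for small $\epsilon>0$, the boundary of the trapezoid
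\[
\{t^--\epsilon\le x_1\le t^++\epsilon,\ \ell(x_1)\le x_2\le r\}
\]
lies in $V$. By Lemma~\ref{Lem:island}, so does the trapezoid. However, by \eqref{convex}, the leftmost maximum point $t$ of $g_s-\ell$ in $(t^-,t^+)$ belongs to $\mathcal C_s$. The trapezoid thus contains $(t,g_s(t))\in K$, a contradiction. Hence, the two crossings are matched by two points of $\Gamma$.

Suppose next that $t^-=c^-$ and $t^+\in I$. If $\ell(c^-)>h(c^-)$, the line meets the left segment. Otherwise, it enters $I\times(-\beta,2r)$ through a point of $M$ on the left side or on the bottom. As it lies in $V$ just after $t^+$, it meets $\Gamma$ in between. The case $t^+=c^+$ is symmetric, and a component equal to $I$ gives no crossing. This proves \eqref{crofton}.

\smallskip
\textit{Step 4: The competitors.} We apply \eqref{crofton} with $s=\frac12$ to simple points in $(-3r,-2r)$ and $(2r,3r)$ at which $h=o(r)$. Together with \eqref{pI} and \eqref{convex}, this gives $|(-2r,2r)\setminus\mathcal C_{1/2}|=o(r)$. Hence, there are simple points $c^-\in(-2r,-r)$ and $c^+\in(r,2r)$ that belong to $\mathcal C_{1/2}$. We fix these points and set $I:=(c^-,c^+)$. Then $g_s(c^\pm)=h(c^\pm)$ for all $s\in[\frac12,1]$.

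The set $D_s:=\{x_1\in I,\ -\beta<x_2<g_s(x_1)\}$ is a cap of size $r$. Its sides and its bottom lie in $M$, except for the two upper corners. Therefore,
\[
G(s):=P(M)-P(M\cup D_s)=p(I)-L_s(I).
\]
By \eqref{crofton} and Lemma~\ref{Lem:fill}, we have
\begin{equation}\label{Gd}
0\le G(s)\le C\,|D_s\setminus M|^{3/4},
\end{equation}
where $C$ is independent of $r$ and $s$.

\smallskip
\textit{Step 5: Iteration with respect to the slope.} Let $s<s'$, $w:=g_{s'}-g_s\le0$ and $f(\xi):=\sqrt{1+\xi^2}$. By uniform convexity of $f$ on $[-1,1]$,
\[
G(s)-G(s')\ge\int_If'(g_s')\,w'\dd t+c\int_I|w'|^2\dd t.
\]
The first integral is non-negative. Indeed, $w'=0$ a.e.\ on $\mathcal C_s$. On each component of $I\setminus\mathcal C_s$, we integrate by parts, using that $f'(g_s')$ is non-decreasing and that $w$ vanishes at the end points. Moreover, $|w'|\ge s'-s$ a.e.\ outside $\mathcal C_{s'}$. We conclude that
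\begin{equation}\label{noncontact}
G(s')\le G(s),\qquad|I\setminus\mathcal C_{s'}|\le C(s'-s)^{-2}G(s).
\end{equation}

Let $L^0\le\sqrt2\,|I\setminus\mathcal C_{s'}|$ be the length of the graph of $g_{s'}$ over $I\setminus\mathcal C_{s'}$. The rest of this graph lies in $\Gamma$, so that $\HH(\Gamma\cap D_{s'})=G(s')+L^0$. At $\HH$-a.e.\ point of this rest, both $M$ and $D_{s'}$ have density $\frac12$ by Proposition~\ref{Pro:null}. Since $M\subset D_{s'}$ near such a point, $D_{s'}\setminus M$ has density $0$ there. Thus,
\[
P(D_{s'}\setminus M)\le G(s')+2L^0 .
\]
The isoperimetric inequality and \eqref{noncontact} now give
\begin{equation}\label{dG}
|D_{s'}\setminus M|\le C(s'-s)^{-4}G(s)^2 .
\end{equation}

Let $G_j:=G(\frac34-2^{-j-2})$ for $j\ge0$. By \eqref{Gd} and \eqref{dG}, we have $G_{j+1}\le C\,8^jG_j^{3/2}$ with $C$ independent of $r$. Since $G_0\le p(I)\le5r$, we can fix $r$ such that $CG_0^{1/2}\le1/64$. By induction, $G_j\le64^{-j}G_0$. Hence, $G(\frac34)=0$, and \eqref{dG} yields $|D_1\setminus M|=0$. This means that $M$ coincides with the subgraph of $g_1$ in $I\times(-\beta,2r)$.
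\end{proof}

\section{Decay of the elastic energy}\label{SEC:Decay}
In order to remove material, we have to show that the elastic energy in a disc of radius $r$ decays faster than $r$.

\subsection{The Airy stress function}
As is common for planar problems with free surfaces (see, e.g., \cite{Cha}), we turn the traction-free condition into a Dirichlet condition. For symmetric matrices $\xi$, let $\A(\xi):=\C^{-1}\cof\xi:\cof\xi$. We denote by $\mathcal L$ the fourth-order operator associated with $\int\A(\nabla^2\psi)\dd x$.

\begin{Def}
Let $B$ be a disc and let $Z$ be closed. A function $\psi\in H^2(B)$ is a \textnormal{$Z$-potential} if $\psi=0$ on $Z\cap B$ and $\int_B\A(\nabla^2\psi,\nabla^2\zeta)\dd x=0$ for all $\zeta\in H^2_0(B)$ vanishing on $Z\cap B$.
\end{Def}

Such functions arise as follows. Let $B\Subset\omega$ and $F\cap B=B\setminus Z$. If $\zeta\in H^2_0(B)$ vanishes on $Z\cap B$, then $\cof\nabla^2\zeta$ is symmetric and divergence-free in $\R^2$, and it vanishes a.e.\ outside $F$. By density,
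\begin{equation}\label{selfstress}
\int_F\cof\nabla^2\zeta:\E(w)\dd x=0\qquad\text{for all }w\in H_F.
\end{equation}
Now let $u\in H_F$ satisfy $a_F(u,\phi)=0$ for all $\phi\in H^1_0(B;\R^2)$. Then the stress $\one_F\C\E(u)$ is divergence-free in $B$. It thus equals $\cof\nabla^2\psi$ for an \textit{Airy function} $\psi\in H^2(B)$, and $\A(\nabla^2\psi)=\one_FW(u)$. The function $\psi$ is affine on each connected open subset of $Z\cap B$. If it can be normalized to vanish on $Z$ in a smaller disc, then it is a $Z$-potential there by \eqref{selfstress}.

The next lemma belongs to the $L^2$-theory on Lipschitz domains developed in \cite{DKV,PV}. We give a short proof in the plane, based on the translation argument of Savar\'e \cite{Sav}. It also uses Dahlberg's theorem \cite{Dah}: if $\varphi$ is harmonic in a bounded Lipschitz domain $D$ and continuous on $\overline D$, then its non-tangential maximal function is bounded in $L^2(\partial D)$ by $C_D\|\varphi\|_{L^2(\partial D)}$.

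\begin{Lem}\label{Lem:littleo}
Let $g$ be Lipschitz with $g(0)=0$, and let $B$ be a disc centered at $0$. Suppose that $\psi\in H^2(B)$ vanishes on $\{x_2\ge g(x_1)\}$ and solves $\mathcal L\psi=0$ in $\{x_2<g(x_1)\}$. Then
\[
\int_{B_\tau}|\nabla^2\psi|^2\dd x=o(\tau)\qquad\text{as }\tau\to0.
\]
\end{Lem}
\begin{proof}
Let $\chi\in C_c^\infty(B;[0,1])$ be equal to $1$ on a concentric disc $B'$. For small $t>0$, set $\psi^t:=\psi(\cdot+te_2)$ and $\zeta:=\chi(\psi^t-\psi)$. Downward translations show that $\zeta$ belongs to $H^2_0(B\cap\{x_2<g\})$. Moreover,
\[
\nabla^2(\psi+\zeta)=(1-\chi)\nabla^2\psi+\chi\nabla^2\psi^t+O(t)\quad\text{in }L^2.
\]
Using the equation, the convexity of $\A$ and a change of variables, we obtain
\[
\int\A(\nabla^2\zeta)=\int\A(\nabla^2(\psi+\zeta))-\int\A(\nabla^2\psi)
\le\int\chi\big(\A(\nabla^2\psi^t)-\A(\nabla^2\psi)\big)+Ct\le Ct.
\]
As $\psi^t=0$ on $\{x_2>g-t\}$, this implies
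\begin{equation}\label{layer}
\int_{B'\cap\{x_2>g(x_1)-t\}}|\nabla^2\psi|^2\dd x\le Ct.
\end{equation}
In particular, $\mathcal D:=\limsup_{\tau\to0}\tau^{-1}\int_{B_\tau}|\nabla^2\psi|^2\dd x$ is finite.

The symbol of $\mathcal L$ is a positive quartic form in two variables. Hence, $\mathcal L=\mathcal L_1\mathcal L_2$ with real elliptic operators of second order. The function $\varphi:=\mathcal L_2\psi$ vanishes above the graph and solves $\mathcal L_1\varphi=0$ below it. Choose a Lipschitz domain $D=\{|x_1|<c,\ -\beta<x_2<g(x_1)\}\Subset B'$ such that $\varphi$ is square integrable on $B'\cap\{x_1=\pm c\}$. By \eqref{layer}, the functions $\varphi(\cdot-t_ne_2)$ are bounded in $L^2(\partial D)$ for some sequence $t_n\searrow0$.

After a linear change of variables that turns $\mathcal L_1$ into the Laplacian, Dahlberg's theorem applies to these functions. By Fatou's lemma,
\[
\varphi^*(x_1):=\sup\{|\varphi(x_1,x_2)|\mid g(x_1)-\delta<x_2<g(x_1)\}
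\]
belongs to $L^2(-\delta,\delta)$ for small $\delta$. Consequently, $\int_{B_\tau}\varphi^2\le2\tau\int_{-\tau}^\tau(\varphi^*)^2=o(\tau)$.

Finally, the equation $\mathcal L_2\psi=\varphi$ holds in the whole disc $B$. The interior estimate for this equation reads
\[
\int_{B_\tau}|\nabla^2\psi|^2\dd x\le\frac C{N^2}\int_{B_{N\tau}}|\nabla^2\psi|^2\dd x+C\int_{B_{N\tau}}\varphi^2\dd x\qquad(N\ge2).
\]
Thus, $\mathcal D\le C\mathcal D/N$ for all $N$, and so $\mathcal D=0$.
\end{proof}

The following compactness lemma will make this decay uniform.

\begin{Lem}\label{Lem:compact}
Let $\theta>0$, and let $Z_n\subset\overline{B_1}$ be closed sets with $0\in Z_n$ and
\begin{equation}\label{density}
|Z_n\cap B_t(z)|\ge\theta t^2\qquad\text{whenever }z\in Z_n\text{ and }B_t(z)\subset B_1.
\end{equation}
Suppose that $\psi_n$ are $Z_n$-potentials in $B_1$ for which the inequality
\begin{equation}\label{decay}
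\int_{B_\tau}\A(\nabla^2\psi_n)\dd x\le\frac\tau{16}\int_{B_1}\A(\nabla^2\psi_n)\dd x
\end{equation}
fails for all $\tau\in[\frac1n,\frac12]$. Then a subsequence of $(Z_n)$ converges in the Hausdorff distance to a set $Z$ satisfying \eqref{density}. Moreover, there is $\psi\in H^2(B_1)$ with
\begin{equation}\label{limit}
\psi=0\text{ on }Z,\qquad\mathcal L\psi=0\text{ in }B_1\setminus Z,\qquad\liminf_{\tau\to0}\frac1\tau\int_{B_\tau}|\nabla^2\psi|^2\dd x>0.
\end{equation}
\end{Lem}
\begin{proof}
The first claim follows from Blaschke's theorem and the upper semicontinuity of the area. We normalize $\int_{B_1}\A(\nabla^2\psi_n)=1$. Let $\chi$ be a cut-off function between $B_\tau$ and $B_{2\tau}$. Testing with $\chi^4\psi_n$, and using \eqref{density} in Poincar\'e's inequality, we get
\[
\int_{B_\tau}|\nabla^2\psi_n|^2\le C\int_{B_{2\tau}}\Big(\frac{\psi_n^2}{\tau^4}+\frac{|\nabla\psi_n|^2}{\tau^2}\Big)\le C\int_{B_{2\tau}}|\nabla^2\psi_n|^2\qquad(\tau\le\tfrac12).
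\]
Hence, a subsequence converges to some $\psi$ weakly in $H^2$, strongly in $H^1$, and uniformly. This gives the first two properties in \eqref{limit}. The middle term is at least $c\tau$ for large $n$, and it passes to the limit. The second inequality also holds for $\psi$, which proves the third property.
\end{proof}

\subsection{Lipschitz boundaries are of class $C^{1,\alpha}$}

\begin{Pro}\label{Pro:C1}
Suppose that $M$ is the subgraph of a Lipschitz function $g$ near $x_0\in\Gamma$. Then $g$ is of class $C^{1,\alpha}$ near this point for some $\alpha>0$.
\end{Pro}
\begin{proof}
Let $x_0=0$, let $L$ be the Lipschitz constant of $g$, and set $N:=2+L$. Fix a rectangle $Q\subset B^0$ around $0$ in which $M$ is the subgraph of $g$, and whose top and bottom stay away from the graph.

\smallskip
\textit{Step 1: Uniform decay.} There is $\tau_0>0$ with the following property. If $Z$ is the epigraph of an $L$-Lipschitz function vanishing at $0$, then every $Z$-potential in $B_1$ satisfies \eqref{decay} for some $\tau\in[\tau_0,\frac12]$. Otherwise, Lemma~\ref{Lem:compact} and the Arzel\`a--Ascoli theorem would produce a function contradicting Lemma~\ref{Lem:littleo}.

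\smallskip
\textit{Step 2: Low modes of a competitor.} Let $I$ be an interval of small length $2r$ near $0$. Let $F$ arise from $M$ by replacing the graph over $I$ with its chord, and let $y$ be the midpoint of the chord. Then $F\cap Q$ is an $L$-Lipschitz subgraph and $F\triangle M\subset B_{Nr}(y)$.

Fix $k\in\{n_1,\dots,n_l\}$, and assume that $\mu_k(F)>\mu:=\mu_k(M)$. The spectral subspace $Y$ of $T_F$ associated with $[\mu,1]$ then suffices to compute $\mu_k(F)$. Let $v\in Y$ with $b_F(v)=1$. We have $v=T_Fw$ with $b_F(w)\le\mu^{-2}$. Hence,
\begin{equation}\label{load}
a_F(v,\phi)=\int_Ff\cdot\phi\dd x\qquad\text{for all }\phi\in H^1_0(Q;\R^2),
\end{equation}
where $f=\rho(w-v)$ satisfies $\|f\|_{L^2(F)}\le C$.

Let $e(R):=\int_{F\cap B_R(y)}W(v)\dd x$ for $R\le R_0$, where $R_0$ is small and fixed. Let $v_1$ be the solution of \eqref{load} in the closure of $H^1_0(B_{NR}(y);\R^2)$ in $H_F$. The inequalities of Korn and Poincar\'e give $a_F(v_1)\le CR^2$. The field $v-v_1$ has an Airy function in $B_{NR}(y)$. Any two points of $B_R(y)$ above the graph can be joined above the graph within $B_{NR}(y)$. Thus, after subtracting an affine function, Step~1 applies in $B_R(y)$. We infer that
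\[
e(\tau R)\le\tfrac\tau4\,e(R)+CR^2\qquad\text{for some }\tau\in[\tau_0,\tfrac12].
\]
Iteration yields radii with $\tau_0R_j\le R_{j+1}\le R_j/2$ and $e(R_j)\le C2^{-j}R_j$. Therefore,
\begin{equation}\label{Morrey}
e(R)\le CR^{1+2\alpha}\qquad\text{for }R\le R_0,
\end{equation}
where $\alpha\in(0,\frac14]$ and $C$ are independent of $I$ and $v$.

\smallskip
\textit{Step 3: Comparison with the chord.} By Korn's inequality, there is a rigid motion $\Pi v$, depending linearly on $v$, with
\[
\int_{F\cap B_{2Nr}(y)}|v-\Pi v|^2\dd x\le Cr^2e(Cr).
\]
Let $\chi$ be a cut-off function between $B_{Nr}(y)$ and $B_{2Nr}(y)$, and set $\tilde v:=v-\chi(v-\Pi v)$. This formula defines a bounded map $H_F\to H_M$, since $\tilde v$ is rigid on a disc containing $F\triangle M$. By \eqref{Morrey} and the embedding $H^1(F\cap Q)\subset L^8(F\cap Q)$,
\[
a_M(\tilde v)\le a_F(v)+Cr^{1+2\alpha},\qquad
m_M(\tilde v)\ge m_F(v)-\rho\int_{F\cap B_{2Nr}(y)}|v|^2\dd x\ge m_F(v)-Cr^{3/2}.
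\]
Lemma~\ref{Lem:transfer} gives $\mu_k(F)\le\mu_k(M)+Cr^{1+2\alpha}$, which trivially also holds if $\mu_k(F)\le\mu$. Let $\xi$ be the slope of the chord, that is, the mean of $g'$ on $I$. By uniform convexity and Lemma~\ref{Lem:basic},
\[
c\int_I|g'-\xi|^2\dd t\le P(M)-P(F)\le Cr^{1+2\alpha}.
\]
The claim follows from Campanato's criterion.
\end{proof}

\section{The first-order optimality condition}\label{SEC:Opt}
By Propositions~\ref{Pro:Lip} and \ref{Pro:C1}, the set $\Gamma^*$ is relatively open in $\Gamma$ and locally a $C^{1,\alpha}$-graph. It contains every point near which $M$ is a Lipschitz subgraph. Together with Proposition~\ref{Pro:null}, the next result thus completes the proof of Theorem~\ref{Thm:H}. Convex combinations of eigenfunctions are a familiar device for multiple eigenvalues (see, e.g., \cite{ESI}). Here, we also have to allow for essential spectrum.

\begin{Pro}\label{Pro:smooth}
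The set $\Gamma^*$ is of class $C^\infty$. In case \textnormal{(H)}, assertion \textnormal{(c)} of Theorem~\ref{Thm:H} holds.
\end{Pro}
\begin{proof}
We may assume that $\Gamma^*\ne\emptyset$. In case (H), let $\mathcal O:=\omega\setminus\Sigma$ and $\Pi:=0$. In case (L), we work in a rectangle $Q$ around a given point of $\Gamma^*$, chosen as above with $g\in C^{1,\alpha}$. We fix a disc $B'\Subset M\cap Q$, set $\mathcal O:=Q\setminus\overline{B'}$, and let $\Pi$ be the $L^2(B')$-projection onto the rigid motions. In both cases, Korn's inequality shows that $b_M(u)^{1/2}$ controls the $H^1$-norm of $\hat u:=u-\Pi u$ on the part of $M$ in any compact subset of $\mathcal O$.

\smallskip
\textit{Step 1: Deformations.} Let $\mathcal X$ be the space of all $X\in C_c^\infty(\mathcal O;\R^2)$ with $\int_\Gamma X\cdot\nu\dd\HH=0$. Fix $X_0\in C_c^\infty(\mathcal O;\R^2)\setminus\mathcal X$. For $X\in\mathcal X$, there is $s(t)=O(t^2)$ such that $\Phi_t:=\mathrm{id}+tX+s(t)X_0$ preserves $|M|$. Let $M_t:=\Phi_t(M)$ for small $t>0$.

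We pull back $a_{M_t}$ and $m_{M_t}$ by the bijection $u\mapsto\Pi u+\hat u\circ\Phi_t^{-1}$ of $H^1_D$. The resulting forms $a^t$ and $m^t$ differ from $a_M$ and $m_M$ by at most $Ct\,b_M$. Fix $k\in\{n_1,\dots,n_l\}$ and write $\lambda:=\lambda_k(M)$, $\mu:=\mu_k(M)$. Then $|\lambda_k(M_t)-\lambda|\le Ct$ by Lemma~\ref{Lem:transfer}, and
\begin{gather}
(a^t-\lambda m^t)(u)=(a_M-\lambda m_M)(u)+t\,q_k(u,X)+O(t^2)\,b_M(u),\label{expand}\\
q_k(u,X):=\int_M\Big(\big(W(u)-\lambda\rho|u|^2\big)\Div X-2\,\C\E(u):(\nabla\hat u\,\nabla X)\Big)\dd x.\notag
\end{gather}

\smallskip
\textit{Step 2: A one-sided derivative.} We claim that
\begin{equation}\label{dini}
\liminf_{t\searrow0}\frac{\lambda_k(M_t)-\lambda}t\ge\inf_{u\in\BB_k(M)}q_k(u,X).
\end{equation}
The spectral subspace $Y$ of $T_M$ associated with $(\mu,1]$ has dimension at most $k-1$. By \eqref{minmax}, there is $u_t\in Y^\perp$ with $m^t(u_t)=1$ and $a^t(u_t)\le\lambda_k(M_t)+t^2$. These fields are bounded in $H_M$, and \eqref{expand} gives
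\begin{equation}\label{ut}
\lambda_k(M_t)-\lambda\ge(a_M-\lambda m_M)(u_t)+t\,q_k(u_t,X)-Ct^2 .
\end{equation}
The form $a_M-\lambda m_M$ is represented by $1-T_M/\mu$, which is non-negative on the invariant subspace $Y^\perp$. By \eqref{ut}, $0\le(a_M-\lambda m_M)(u_t)\le Ct$, and hence $(\mu-T_M)u_t\to0$ in $H_M$.

Along a sequence realizing the limit inferior, $u_t$ thus converges weakly to some $u\in\BB_k(M)$. We test with $\chi^2(\hat u_t-\hat u)$, where $\chi\in C_c^\infty(\mathcal O)$, and use Rellich's theorem and Korn's inequality. This shows that $\hat u_t\to\hat u$ strongly in $H^1$ on the part of $M$ near the support of $X$. Therefore, $q_k(u_t,X)\to q_k(u,X)$, and \eqref{dini} follows from \eqref{ut}. If $\mu$ is simple and isolated, then $u_t$ converges strongly in $H_M$ and $m_M(u)=1$. In that situation, $\BB_k(M)$ may be replaced by a single normalized eigenfunction, as stated in Remark~\ref{Rem:main}(a).

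\smallskip
\textit{Step 3: The multipliers.} Every $u\in\BB_k(M)$ is a weak solution of $-\Div\C\E(u)=\lambda\rho u$ in $M\cap\mathcal O$ with $\C\E(u)\nu=0$ on $\Gamma\cap\mathcal O$. We use the Schauder estimates for the traction problem (see \cite{ADN} and, for the method in divergence form, \cite{GM}). If $\Gamma$ is locally of class $C^{j,\alpha}$ with $j\ge1$, they bound $\hat u$ locally in $C^{j,\alpha}$ up to $\Gamma$, uniformly for $u\in\BB_k(M)$. For $j=1$, we may apply the divergence theorem to $(W(u)-\lambda\rho|u|^2)X-2\,\C\E(u)\,\nabla\hat u\,X$. This yields
\[
q_k(u,X)=\int_\Gamma\big(W(u)-\lambda\rho|u|^2\big)\,X\cdot\nu\dd\HH .
\]
In particular, $q_k(\cdot,X)$ is continuous on $\BB_k(M)$ for the weak topology, which is compact and metrizable.

For tuples $\pi=(\pi_1,\dots,\pi_l)$ of probability measures on the sets $\BB_{n_i}(M)$, let
\[
\mathcal F(\pi,X):=\gamma\int_\Gamma\Div_\Gamma X\dd\HH+\sum_{i=1}^l\partial_i\Psi\int q_{n_i}(u,X)\dd\pi_i(u).
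\]
Since $J(M_t)\ge J(M)$ and $\partial_i\Psi\le0$, \eqref{dini} implies $\max_\pi\mathcal F(\pi,X)\ge0$ for each $X\in\mathcal X$. The tuples $\pi$ form a compact convex set, and $\mathcal F$ is continuous and affine in each variable. By the minimax theorem \cite{Sion}, a single $\pi$ satisfies $\mathcal F(\pi,X)\ge0$ for all $X\in\mathcal X$. Thus, $\mathcal F(\pi,\cdot)$ vanishes on the hyperplane $\mathcal X$, and it equals $\vartheta\int_\Gamma X\cdot\nu\dd\HH$ for some $\vartheta\in\R$. This is the weak form of \eqref{EL} on $\Gamma\cap\mathcal O$.

Finally, if $\Gamma$ is locally of class $C^{j,\alpha}$, then \eqref{EL} and the uniform Schauder bounds give $\kappa\in C^{j-1,\alpha}$. Hence, $\Gamma$ is of class $C^{j+1,\alpha}$, and the proof is completed by induction.
\end{proof}

\section{Full regularity in the massless case}\label{SEC:Light}
We now prove Theorem~\ref{Thm:L}. For $\rho=0$, adding material cannot lower the eigenvalues. Therefore,
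\begin{equation}\label{outward}
\gamma P(M)\le\gamma P(F)+\Lambda|F\setminus M|\qquad\text{whenever }M\subset F\subset\Omega.
\end{equation}
This one-sided minimality is also the starting point in \cite{CL}. It still allows for corners, cusps and holes that touch each other. We will exclude them all at once by removing material.

\begin{proof}[Proof of Theorem~\ref{Thm:L}]
Let $x_0\in\Gamma$, let $B^0=B_{r_0}(x_0)$ be small, and set $Z:=\overline V$.

\smallskip
\textit{Step 1: The components of the void.} Let $V'$ be a component of $V\cap B^0$ and let $V'':=(V\cap B^0)\setminus V'$. The boundaries of both sets in $B^0$ lie in $\Gamma$, so they have finite perimeter. By Proposition~\ref{Pro:null}, at $\HH$-a.e.\ point of $\Gamma\cap B^0$, one of them has density $\frac12$ and the other one has density $0$. Hence, their perimeters in $B^0$ add up to that of $M$.

Let $z\in\overline{V'}$, $B_t(z)\subset B^0$ and $d(t):=|V'\cap B_t(z)|>0$. Filling $V'\cap B_t(z)$, we get from \eqref{outward} that $2\sqrt{\pi d}\le2d'+\Lambda d/\gamma$ for a.e.\ $t$. If $r_0$ is small, this yields
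\begin{equation}\label{voiddens}
|V'\cap B_t(z)|\ge\theta t^2
\end{equation}
with a universal $\theta>0$. Filling a whole disc gives $P(M;B_t(z))\le Ct$.

Similarly, filling a component $V'\Subset\omega$ of $V$ gives $2\gamma\sqrt{\pi|V'|}\le\Lambda|V'|$. This proves the asserted bound on the number of such components.

\smallskip
\textit{Step 2: A common Airy function.} By \eqref{voiddens}, only finitely many components of $V\cap B^0$ meet $B_{r_0/2}(x_0)$. We can thus choose $r_1<r_0/2$ such that all those meeting $B^1:=B_{r_1}(x_0)$ have $x_0$ in their closure.

Let $H'$ be the orthogonal complement of $H^1_0(B^0;\R^2)$ in $H_M$. Since $\rho=0$, every $u\in H'$ has an Airy function $\psi\in H^2(B^0)$. It is affine on each component of $V\cap B^0$. If $\xi$ and $\xi'$ are its gradients on two components meeting $B^1$, then \eqref{voiddens} and Poincar\'e's inequality give
\[
|\xi-\xi'|^2\le C\int_{B_t(x_0)}|\nabla^2\psi|^2\dd x\to0\qquad\text{as }t\to0.
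\]
As $\psi$ is continuous at $x_0$, the affine functions coincide. We may therefore normalize $\psi$ to be a $Z$-potential in $B^1$.

\smallskip
\textit{Step 3: Decay of the energy.} We claim that there are $\tau_0,R_0>0$ with the following property. For $y\in Z\cap B_{r_1/2}(x_0)$ and $R\le R_0$, every $Z$-potential in $B_R(y)$, rescaled to $B_1$, satisfies \eqref{decay} for some $\tau\in[\tau_0,\frac12]$.

If not, Lemma~\ref{Lem:compact} applies to rescalings $Z_n$ of $Z$ at radii $R_n\to0$. It provides a limit set $Z_\infty\ni0$ and a function $\psi$ satisfying \eqref{limit} for this set. The sets $Z_n$ have bounded perimeter, so that a subsequence converges in $L^1$ to a subset of $Z_\infty$. By \eqref{density} and Lebesgue's density theorem, this subset has full measure in $Z_\infty$. In particular, $U:=B_1\setminus Z_\infty$ has finite perimeter.

We first show that the components of $U$ are convex. Let $T\subset B_1$ be a closed triangle with two sides in $U$, and let $e$ be the inner unit normal of the third side. For large $n$, the first two sides miss $Z_n$. Let $A_n:=Z_n\cap T$, let $\nu_n$ be its outer normal, and let $\Gamma_n$ be its reduced boundary in the interior of $T$. By the divergence theorem, the trace of $A_n$ on the third side has length $\int_{\Gamma_n}\nu_n\cdot e\dd\HH$. Filling $A_n$, we thus obtain from \eqref{outward} that
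\[
\int_{\Gamma_n}(1-\nu_n\cdot e)\dd\HH\le CR_n.
\]
By the Cauchy--Schwarz inequality,
\[
|A_n|=\int_{\Gamma_n}(x\cdot e^\perp)(\nu_n\cdot e^\perp)\dd\HH\le C\sqrt{R_n}\to0.
\]
In view of \eqref{density}, the interior of $T$ lies in $U$. Since the two sides can be slightly prolonged within $U$, the same holds for all of $T$. Any polygonal path in $U$ can hence be shortened to a segment, which proves convexity.

Let $K$ be a component of $U$. At $\HH$-a.e.\ point of $\partial K\cap B_1$, the set $K$ has density $\frac12$, while $Z_\infty$ has positive lower density. Such a point lies in the essential boundary of $U$, and no other component has density $\frac12$ there. Hence,
\[
\sum_K\HH(\partial K\cap B_1)\le P(U;B_1)<\infty.
\]
If $K$ meets both $B_{1/2}$ and $B_1\setminus B_{3/4}$, then $\partial K$ meets every circle $\partial B_t$ with $\frac12<t<\frac34$, because $K$ is convex and $0\notin K$. Thus, there are only finitely many such components.

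Furthermore, $\psi\one_K\in H^2(B_1)$ for every $K$. Indeed, $\psi=0$ on $\partial K\cap B_1$, and $\HH$-a.e.\ point of this set is a Lebesgue point of $\nabla\psi$. The value there is $0$, since $\nabla\psi=0$ a.e.\ on $Z_\infty$. If $K\subset B_{3/4}$, it follows that $\psi\in H^2_0(K)$, and so $\psi=0$ in $K$. Consequently, $\psi$ is a finite sum of functions $\psi\one_K$ near $0$. As convex domains are Lipschitz, Lemma~\ref{Lem:littleo} applies to each summand with $0\in\partial K$. This contradicts \eqref{limit} and proves the claim.

Iterating as in the derivation of \eqref{Morrey}, we find $\alpha\in(0,\frac14]$ such that
\begin{equation}\label{Morrey2}
\int_{M\cap B_r(y)}W(u)\dd x\le Cr^{1+2\alpha}\,b_M(u)\qquad\text{for }u\in H',\ y\in Z\cap B_{r_1/2}(x_0),\ r\le R_0.
\end{equation}

\smallskip
\textit{Step 4: Almost minimality.} Let $y\in\Gamma\cap B_{r_1/2}(x_0)$, let $r$ be small, and let $F$ be any set with $F\triangle M\Subset B_r(y)$. For $v\in H^1_D$, let $u$ be its orthogonal projection onto $H'$. Then $m_0(v-u)=0$ by (A3), so that $m_M(u)=m_F(v)$.

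Let $\psi$ be the normalized Airy function of $u$, and let $\chi$ be a cut-off function between $B_r(y)$ and $B_{2r}(y)$. The stress
\[
\sigma:=\one_M\C\E(u)-\cof\nabla^2(\chi\psi)
\]
vanishes a.e.\ outside $M\setminus B_r(y)\subset F$. By \eqref{selfstress}, Poincar\'e's inequality and \eqref{Morrey2},
\[
\int_\Omega\C^{-1}\sigma:\sigma\dd x=a_M(u)+\int_\Omega\A(\nabla^2(\chi\psi))\dd x\le a_M(u)+Cr^{1+2\alpha}b_M(u).
\]
Using \eqref{selfstress} once more, we obtain
\[
b_M(u)=b_M(u,v)=\int_F\sigma:\E(v)\dd x+m_0(u,v)\le\big((1+Cr^{1+2\alpha})\,b_M(u)\big)^{1/2}\,b_F(v)^{1/2}.
\]
Hence, the map $v\mapsto u$ satisfies \eqref{transfer} with $G=M$ and $\eta=Cr^{1+2\alpha}$. Lemmas~\ref{Lem:transfer} and \ref{Lem:basic} give
\begin{equation}\label{almost}
P(M;B_r(y))\le P(F;B_r(y))+Cr^{1+2\alpha}.
\end{equation}

A disc that meets $\Gamma$ is contained in a disc of twice the radius centered on $\Gamma$. Thus, \eqref{almost} holds for all small discs near $x_0$. By Tamanini's theorem \cite{Tam}, a set with this property is locally the subgraph of a $C^{1,\alpha}$-function, with no singular points in dimension two. Therefore, $x_0\in\Gamma^*$. As $x_0\in\Gamma$ was arbitrary, we have $\Sigma=\emptyset$, and Proposition~\ref{Pro:smooth} completes the proof.
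\end{proof}

\end{document}
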